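\documentclass{eptcs}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows}
\newcommand{\N}{\mathbb{N}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\title{Parameter Bounds in Parameterized Games:\\ A Counterexample, and a Short Proof for Non-Interleaved Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Parameter Bounds in Parameterized Games}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
A parameterized game is played on a finite graph, with a prefix-independent winning condition and with counters that can only be decremented and tested for zero. The main theorem of Pauly's \emph{Parameterized Games and Parameterized Automata} asserts that if Player~1 wins for some initial counter values, then she wins for values where each counter is at most $2^m$, with $m$ the number of vertices accessing that counter. We show that this is false as stated: there is a counterexample with two counters and eight vertices.

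We prove the asserted bound for games where no path accesses one counter, then another, and then the first again. These include all games with one counter. The proof is a single pumping step, and covers all prefix-independent winning conditions.

For unrestricted games, some bound depending only on the numbers of vertices accessing the counters still exists. However, no computable bound does, even for two counters and reachability objectives.
\end{abstract}

\section{Introduction}
Many decidability results for games with counters rest on showing that large counter values exhibit nothing that small ones do not. Pauly \cite{pauly} proposed a very general statement of this kind for \emph{parameterized games}. Here each counter starts at a parameter value, and designated vertices either decrement it or, once it is exhausted, divert the play. According to \cite[Theorem 5]{pauly}, a player who wins for some parameter values also wins for values where each parameter is at most exponential in the number of vertices accessing its counter.

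Our aim was a simpler proof of this theorem. At full strength no proof is possible, since the theorem is false. The game in Figure~\ref{fig:counter} shows why. Player~2 may demand to see that the first counter is at least $3$, or that the second counter is at least as large as the first. So Player~1 needs the second parameter to be at least $3$. Only one vertex accesses the second counter, and the theorem would allow no more than $2^1=2$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,
  c/.style={draw,circle,minimum size=8mm,inner sep=0pt},
  b/.style={draw,rectangle,minimum size=7mm},
  g/.style={green!50!black,thick},
  r/.style={red,thick,dashed}]
\node[b] (v) at (0,0) {$v_0$};
\node[c] (a1) at (2,1.6) {$a_1$};
\node[c] (a2) at (4,1.6) {$a_2$};
\node[c] (a3) at (6,1.6) {$a_3$};
\node[c] (x) at (2,-1.6) {$x$};
\node[c,fill=black!15] (y) at (4,-1.6) {$y$};
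\node[b] (lose) at (4,0) {$\bot$};
\node[b] (win) at (8,0) {$\top$};
\path (v) edge (a1) (v) edge (x);
\path (a1) edge[g] (a2) (a2) edge[g] (a3) (a3) edge[g] (win);
\path (a1) edge[r] (lose) (a2) edge[r] (lose) (a3) edge[r] (lose);
\path (x) edge[g,bend left=15] (y) (y) edge[g,bend left=15] (x);
\path (y) edge[r] (lose);
\path (x) edge[r,out=-45,in=-110] (win);
\end{tikzpicture}
\caption{The game of Example~\ref{ex:counter}. Player~2 moves at $v_0$, and Player~1 wants to reach $\top$. White circles access counter $1$, the shaded circle accesses counter $2$. A positive counter is decremented and the solid green edge is taken; at zero, the dashed red edge is taken.}
\label{fig:counter}
\end{figure}

The example relies on accesses to the two counters being interleaved. When they are not, the bound is correct, with the same constant and for every prefix-independent winning condition. This is our main theorem (Theorem~\ref{theo:main}), and Section~\ref{sec:proof} proves it by letting Player~1 reuse one winning strategy with a smaller parameter. Section~\ref{sec:enclosed} treats the remaining games. The bound also holds if Player~2 has no choices. In general, a bound depending only on the numbers of counter vertices exists, but already for two counters it cannot be computable. Section~\ref{sec:applications} records what this means for the applications in \cite{pauly}.

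\subsection{Related work}
For a single counter, the argument of \cite{pauly} is sound. It splits the counter vertices to obtain an auxiliary \emph{graph game form}, associates a boolean function with it, shows that this function leads from the winning counter vertices for one parameter value to those for the next, and bounds the length of its orbits. The periodicity argument of Jan\v{c}ar, Osi\v{c}ka and Sawa for existential countdown games \cite[Section 3.1]{jancar} follows the same plan for reachability objectives. We take from \cite{pauly} the pigeonhole count on sets of counter vertices, and the idea of switching strategies at such a vertex. We need neither the auxiliary game nor the function, and we use no induction on the parameter. We are not aware of an earlier correction to \cite{pauly}.

Undecidability for two counters is not a new phenomenon. A head moving one way over a unary input acts as a counter running down. Petersen \cite{petersen}, answering a question of Geidmanis, showed that emptiness is undecidable for alternating one-way two-head automata on unary input. Theorem~\ref{theo:undecidable} is essentially this result in the language of games, and we include a direct proof. It uses the claim-and-challenge game on a computation table of Chandra, Kozen and Stockmeyer \cite{cks}, which is also used in \cite{jancar}. Letting one counter stand for time and the other for the tape position is as in the heap games of Larsson and W\"astlund \cite{larsson}.

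\section{Parameterized games and their winning vectors}
We work with the model of \cite{pauly}.

\begin{definition}
A \emph{parameterized game} with $N$ counters consists of a finite directed graph without dead ends, a partition $V=V_1\cup V_2\cup V_c^1\cup\dots\cup V_c^N$ of its vertices, a starting vertex $v_0$, and a winning condition $C\subseteq V^\omega$. Each vertex in $V_c=\bigcup_j V_c^j$ has one \emph{green} and one \emph{red} outgoing edge. Self-loops occur only at \emph{leaves}, which have no other outgoing edge. The set $C$ is \emph{prefix-independent}: $\rho\in C\Leftrightarrow h\rho\in C$ for all $h\in V^*$ and $\rho\in V^\omega$.
\end{definition}

A \emph{configuration} $(v,z)$ consists of the position $v$ of a token and counter values $z=(z^1,\dots,z^N)\in\N^N$. If $v\in V_i$, Player~$i$ chooses the next edge and $z$ is unchanged. If $v\in V_c^j$, counter $j$ is \emph{accessed}: for $z^j>0$ it is decremented and the token takes the green edge, and for $z^j=0$ the token takes the red edge. A \emph{strategy} chooses the next vertex as a function of the vertices visited so far.

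\begin{definition}
A configuration is \emph{winning} if Player~1 has a strategy such that every run from that configuration following the strategy lies in $C$. A vector $n\in\N^N$ is a \emph{winning vector} if $(v_0,n)$ is winning. It is \emph{minimal} if no other winning vector is componentwise below it.
\end{definition}

We do not assume determinacy. The following standard facts are all that the main proof needs to know about $C$.

\begin{observation}\label{obs:switch}
\hfill
\begin{enumerate}
\item If $\sigma$ wins from $(v,z)$, then every configuration on a run following $\sigma$ from $(v,z)$ is winning.
\item If every run following some strategy of Player~1 from $(v,z)$ lies in $C$ or meets a winning configuration, then $(v,z)$ is winning.
\end{enumerate}
\end{observation}
\begin{proof}
For (1), let $h$ be the sequence of vertices preceding the configuration, and play $h'\mapsto\sigma(hh')$. Any resulting run $\rho$ has $h\rho\in C$, so $\rho\in C$. For (2), change to a winning strategy at the first winning configuration. Every resulting run lies in $C$ or has a suffix in $C$.
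\end{proof}

In this terminology, \cite[Theorem 5]{pauly} asserts the following for every parameterized game:
\begin{equation}\tag{$*$}
\text{If there is a winning vector, then there is one with } n^j\le 2^{|V_c^j|}\text{ for all } j.
\end{equation}

\begin{example}[$(*)$ fails for $N=2$]\label{ex:counter}
Let $V_1$ consist of two leaves $\top$ and $\bot$, and let $C=V^*\top^\omega$. Let $V_2=\{v_0\}$, with edges from $v_0$ to $a_1$ and $x$. Let $V_c^1=\{a_1,a_2,a_3,x\}$ and $V_c^2=\{y\}$, with the following edges (see Figure~\ref{fig:counter}):
\[
\begin{array}{l|ccccc}
 & a_1&a_2&a_3&x&y\\\hline
\text{green}&a_2&a_3&\top&y&x\\
\text{red}&\bot&\bot&\bot&\top&\bot
\end{array}
\]
The run from $(a_1,n)$ reaches $\top$ iff $n^1\ge3$. The run from $(x,n)$ decrements the two counters in turn until it finds one of them empty, and reaches $\top$ iff $n^1\le n^2$. So the winning vectors are those with $3\le n^1\le n^2$. Such vectors exist, but none has $n^2\le 2^{|V_c^2|}=2$.
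\end{example}

The example also locates the error. By \cite[Lemma 16]{pauly}, for fixed $n^1$ one function should lead from the status of $(y,(n^1,k))$ to that of $(y,(n^1,k+1))$, for every $k$. For $n^1=3$ and $k=0,1,2,3,4$ these configurations are losing, losing, losing, losing and winning, so there is no such function. The proof of that lemma overlooks that counter $1$ has changed by the time the token returns to $y$. This suggests the right hypothesis.

\begin{definition}
Counter $j$ is \emph{enclosed} if for some $i\neq j$ there is a path visiting $V_c^i$, later $V_c^j$, and later $V_c^i$ again. A game is \emph{non-interleaved} if none of its counters is enclosed.
\end{definition}

Every game with one counter is non-interleaved. A non-interleaved game may have any number of counters, and different paths may use them in different orders.

\begin{theorem}\label{theo:main}
Let $n$ be a minimal winning vector of a parameterized game. If counter $j$ is not enclosed, then $n^j<2^{|V_c^j|}$. In particular, $(*)$ holds for all non-interleaved games.
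\end{theorem}

\section{Proving the main theorem}\label{sec:proof}
Player~1 pretends that counter $j$ is larger than it is, and drops the pretence at a point where the difference does not matter.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $z[k]$ for the vector $z$ with its $j$-th entry replaced by $k$, and put
\[
S_k=\{u\in V_c^j\mid (u,n[k])\text{ is winning}\}.
\]
Suppose that $n^j\ge2^{|V_c^j|}$. Then $S_a=S_b$ for some $0\le a<b\le n^j$. We show that $n'=n[n^j-(b-a)]$ is a winning vector, contradicting minimality.

Let $\sigma$ win from $(v_0,n)$. Consider a run following $\sigma$ from $(v_0,n')$, and stop it as soon as the token is in $V_c^j$ while counter $j$ has value $a$. This counter starts at a value of at least $a$, so it is positive at every earlier access. Hence the same moves can be made following $\sigma$ from $(v_0,n)$, with counter $j$ larger by $b-a$ and the other counters the same. If the run is never stopped, it therefore lies in $C$. If it is stopped at $(u,z[a])$, then $(u,z[b])$ is winning by Observation~\ref{obs:switch}(1).

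In the second case, any counter $i\ne j$ with $z^i\neq n^i$ was accessed before $u$. Since $j$ is not enclosed, no path from $u$ accesses counter $i$, so its value is irrelevant. Thus for every $k$, the configuration $(u,z[k])$ is winning iff $u\in S_k$. So $u\in S_b=S_a$, and $(u,z[a])$ is winning. By Observation~\ref{obs:switch}(2), $n'$ is a winning vector.
\end{proof}

For one counter the last paragraph reduces to ``$u\in S_b=S_a$''.

\section{Games with enclosed counters}\label{sec:enclosed}
Besides interleaving, Example~\ref{ex:counter} uses one choice by Player~2. This is also necessary: without such choices, $(*)$ holds with a linear bound.

\begin{proposition}\label{prop:solitaire}
If every vertex in $V_2$ has only one outgoing edge, then every minimal winning vector $n$ satisfies $n^j\le|V_c^j|$ for all $j$.
\end{proposition}
\begin{proof}
Call an infinite path $\rho$ from $v_0$ \emph{orderly} if, for each $j$, it leaves $V_c^j$ by a green edge a finite number $\gamma^j(\rho)$ of times, and never after having left $V_c^j$ by a red edge. An orderly path is a run from $(v_0,\gamma(\rho))$. As Player~2 has no choices, $\gamma(\rho)$ is a winning vector for every orderly $\rho\in C$.

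Now take a run $\rho\in C$ from $(v_0,n)$. It is orderly and $\gamma(\rho)\le n$, so $\gamma(\rho)=n$ by minimality. If $\rho$ used some green edge twice, we could delete the cycle that starts with the first use and ends just before the second. This gives an orderly path with smaller $\gamma$, which lies in $C$ by prefix-independence. So each green edge is used at most once, and $n^j\le|V_c^j|$.
\end{proof}

For arbitrary games, a qualitative part of $(*)$ survives. There is a bound that depends neither on the winning condition nor on the part of the graph controlled by the players.

\begin{theorem}\label{theo:finite}
For all $m_1,\dots,m_N$ there is a number $B(m_1,\dots,m_N)$ with the following property. If a parameterized game with $|V_c^j|=m_j$ for all $j$ has a winning vector, then it has one with all entries at most $B(m_1,\dots,m_N)$.
\end{theorem}
\begin{proof}
After renaming, all these games share the sets $V_c^1,\dots,V_c^N$. Fix one of them. For $z\in\N^N$, let $L(z)$ be the union of the $V_c^j$ with $z^j>0$, and let $X(z)=\{u\in L(z)\mid(u,z)\text{ is winning}\}$.

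Suppose that $L(z)=L(z')$, that $X(z)=X(z')$, and that $\sigma$ wins from $(v,z)$. Follow $\sigma$ from $(v,z')$. Until the run meets $L(z')$, no counter changes, and the same moves can be made from $(v,z)$. So the run lies in $C$, or it first meets $L(z')$ in a vertex of $X(z)=X(z')$, by Observation~\ref{obs:switch}(1). By Observation~\ref{obs:switch}(2), $(v,z')$ is winning.

Hence the pair $(L(z),X(z))$ determines for which $v$ the configuration $(v,z)$ is winning. Write $g(u)$ for the green successor of $u$. We can then choose a function $F$ from pairs of subsets of $V_c$ to subsets of $V_c\cup\{\star\}$ such that for all $z$ and all $u\in V_c$,
\[
u\in F(L(z),X(z))\Leftrightarrow(g(u),z)\text{ is winning},\qquad
\star\in F(L(z),X(z))\Leftrightarrow(v_0,z)\text{ is winning}.
\]
Let $e_j$ be the $j$-th unit vector. For $u\in V_c^j$ and $z^j>0$ we have $u\in X(z)$ iff $u\in F(L(z-e_j),X(z-e_j))$. By induction on $\sum_j z^j$, the function $F$ alone determines every $X(z)$, and with that the set of winning vectors.

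There are finitely many possible $F$, so only finitely many sets of winning vectors occur. Choose a vector from each non-empty one, and let $B(m_1,\dots,m_N)$ bound all their entries.
\end{proof}

One might hope to repair $(*)$ by using $2^{|V|}$, or some larger explicit bound. This is impossible.

\begin{theorem}\label{theo:undecidable}
It is undecidable whether a given reachability game with two counters has a winning vector. Moreover, no bound computable from the game can replace $2^{|V_c^j|}$ in $(*)$ for these games. In particular, $B(m_1,m_2)$ cannot be chosen computable.
\end{theorem}
\begin{proof}
Let $M$ be a deterministic Turing machine, started at cell $0$ of a blank two-way infinite tape. We let a halted configuration repeat forever. Let $T(t,i)$ be the content of cell $i$ at time $t$, paired with the state if the head is there. These values lie in a finite alphabet $\Sigma$. It contains the blank $\square$, the symbol $s=T(0,0)\ne\square$, and the set $H$ of symbols carrying a halting state. From $M$ we can compute a map $\delta:\Sigma^3\to\Sigma$ with $T(t+1,i)=\delta(T(t,i-1),T(t,i),T(t,i+1))$.

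Put $A(t,p)=T(t,p-t)$. The head moves at most one cell per step, so $A(t,p)=\square$ for $p<0$. Further, $A(0,0)=s$, $A(0,p)=\square$ for $p>0$, and
\[
A(t+1,p)=\delta\bigl(A(t,p-2),A(t,p-1),A(t,p)\bigr).
\]

We build a game with leaves $\top,\bot$ and $C=V^*\top^\omega$. Its other vertices are as follows, where $a$ ranges over $\Sigma$.
\begin{itemize}
\item $[a,0]\in V_c^1$ has a green edge to $q_a$. Its red edge leads to $i_a$ if $a\in\{s,\square\}$, and to $\bot$ otherwise.
\item $i_s\in V_c^2$ has a red edge to $\top$ and a green edge to $\bot$. For $i_\square\in V_c^2$ the colours are exchanged.
\item $[a,d]\in V_c^2$, for $d\in\{1,2\}$, has a green edge to $[a,d-1]$. Its red edge leads to $\top$ if $a=\square$, and to $\bot$ otherwise.
\item $q_a\in V_1$ has edges to $\bot$ and to all triples $(b_2,b_1,b_0)\in\Sigma^3$ with $\delta(b_2,b_1,b_0)=a$.
\item Each triple $(b_2,b_1,b_0)\in V_2$ has edges to $[b_2,2]$, $[b_1,1]$ and $[b_0,0]$.
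\item $v_0\in V_1$ has edges to $\bot$ and to all $[h,0]$ with $h\in H$.
\end{itemize}
We claim that for all $t,p\in\N$,
\[
([a,d],(t,p))\text{ is winning}\iff A(t,p-d)=a.
\]
We use induction on $t$, and for fixed $t$ on $d$.

For $d=0$ and $t=0$, the run reaches $\top$ iff either $a=s$ and $p=0$, or $a=\square$ and $p>0$. This says that $A(0,p)=a$.

For $d=0$ and $t>0$, the run moves to $(q_a,(t-1,p))$. By induction, the only triple that is winning with these counter values is $(A(t-1,p-2),A(t-1,p-1),A(t-1,p))$. Player~1 can move there iff $A(t,p)=a$.

For $d>0$ and $p=0$, the run reaches $\top$ iff $a=\square$, and indeed $A(t,-d)=\square$. For $d>0$ and $p>0$, it moves to $([a,d-1],(t,p-1))$, and the induction hypothesis applies.

By the claim, $(t,p)$ is a winning vector iff $A(t,p)\in H$. So a winning vector exists iff $M$ halts. Given a computable bound in $(*)$, we could decide this by computing finitely many values of $A$.
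\end{proof}

\section{Consequences for the applications}\label{sec:applications}
For fixed parameter values, only finitely many configurations are reachable, and they form an ordinary game on a finite graph. Theorem~\ref{theo:main} therefore makes the existence of a winning vector decidable for non-interleaved games with, for instance, parity objectives. On the other hand, the general claim of \cite[Section 5]{pauly}, that decidability is preserved under quantification over the parameters, is false. By Theorem~\ref{theo:undecidable} it fails for two existential quantifiers and reachability objectives.

Corollaries 20 and 21 of \cite{pauly} state that dominance between uniform chains of strategies is decidable in two classes of games. They are derived by applying $(*)$ to games with two counters, so they need new proofs. We do not settle whether they are true. The earlier decidability result for generalized safety/reachability games \cite{basset} has its own proof, which does not use $(*)$.

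\section{Conclusion}
The exponential bound $(*)$ is false for parameterized games in general, and no computable bound can take its place. It is true for non-interleaved games, where one pigeonhole argument and one change of strategy prove it, and for games in which Player~2 has no choices. It remains to be seen whether the games arising from chains of strategies have enough additional structure to admit computable bounds.

\begin{thebibliography}{9}
\bibitem{basset}
N.~Basset, I.~Jecker, A.~Pauly, J.-F.~Raskin \& M.~Van den Bogaard (2018): \emph{Beyond admissibility: Dominance between chains of strategies}. arXiv:1805.11608.

\bibitem{cks}
A.~K.~Chandra, D.~C.~Kozen \& L.~J.~Stockmeyer (1981): \emph{Alternation}. Journal of the ACM 28(1), pp.~114--133.

\bibitem{jancar}
P.~Jan\v{c}ar, P.~Osi\v{c}ka \& Z.~Sawa (2020): \emph{Countdown games, and simulation on (succinct) one-counter nets}. arXiv:2008.11753.

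\bibitem{larsson}
U.~Larsson \& J.~W\"astlund (2012): \emph{From heaps of matches to the limits of computability}. arXiv:1202.0664.

\bibitem{pauly}
A.~Pauly (2018): \emph{Parameterized Games and Parameterized Automata}. EPTCS 277, pp.~30--42, doi:10.4204/EPTCS.277.3. arXiv:1809.03093.

\bibitem{petersen}
H.~Petersen (1995): \emph{Alternation in simple devices}. In: ICALP 1995, LNCS 944, Springer, doi:10.1007/3-540-60084-1\_84.
\end{thebibliography}

\end{document}
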